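# Guinn Convexity of Any Fixed Order Does Not Ensure the Existence of Optimal Controls With Small Control Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the control is delayed, the convergence theorem of Bonalli, Hérissé and Trélat proves the existence of optimal controls for affine problems and assumes it for the others. The standard existence proof would need the velocity sets produced by Guinn's reduction to be convex at every order. We show that no fixed order is enough. For each $N$, we construct a smooth problem in dimension three which satisfies all the other assumptions of that theorem, has convex Guinn sets up to order $N$, and has no solution for any small positive control delay. For a linear system in dimension ten, with a fixed quartic control cost and a convex semialgebraic control set given as input, it is undecidable whether solutions exist for all small delays and all continuous state costs. In contrast, for dynamics independent of time and state, additive in the present and delayed controls, and made of $q\ge2$ convex modes, convexity at order $\lfloor q/2\rfloor+2$ implies convexity at every order. This bound is sharp for every $q$.

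## 1. Introduction

### 1.1. Optimal Control Problems With a Delayed Control

Fix a final time $T>0$, a bound $\Delta>0$ on the delays, a compact set $\Omega\subset\mathbb R^m$ and a closed target $M\subset\mathbb R^n$. Fix also a continuous history $\phi^1$ for the state and a measurable $\Omega$-valued history $\phi^2$ for the control. For $\tau=(\tau^1,\tau^2)\in[0,\Delta]^2$, problem $(\mathbf{OCP})_\tau$ is to minimize

$$\int_0^T f^0\big(t,x(t),x(t-\tau^1),u(t),u(t-\tau^2)\big)\,dt \tag{1}$$

over the measurable $\Omega$-valued controls that steer to $M$, at time $T$, the system

$$\dot x(t)=f\big(t,x(t),x(t-\tau^1),u(t),u(t-\tau^2)\big),\qquad x|_{[-\Delta,0]}=\phi^1,\quad u|_{[-\Delta,0)}=\phi^2. \tag{2}$$

The two control variables enter additively: $f(t,x,y,u,v)=f_1(t,x,y,u)+f_2(t,x,y,v)$, and likewise for $f^0$. We write $\tilde f=(f,f^0)$.

Bonalli, Hérissé and Trélat [1] solve $(\mathbf{OCP})_\tau$ by continuation from $\tau=0$. Their method rests on a theorem on the convergence of optimal solutions and adjoint vectors as $\tau\to0$, so it needs solutions to exist for all small delays. When $\tau^2>0$, they prove this for problems affine in $(u,v)$ and make it a hypothesis otherwise. Their later paper [2] treats control delays only for control-affine dynamics with affine or quadratic cost. We ask what can replace the existence hypothesis.

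### 1.2. Convexity Conditions Applied to $(\mathbf{OCP})_\tau$

Without delays, existence follows from the convexity of the extended velocity set [3], and convexity is also necessary for the underlying closure property (see, e.g., [4]). Guinn's reduction [5] removes a control delay by stacking the times $t_i=s+(i-1)\tau^2$, where $0\le s<\tau^2$. Along a trajectory $x(\cdot)$, the stacked system has the velocity set

$$\Big\{\Big(\tilde f\big(t_i,x(t_i),x(t_i-\tau^1),u_i,u_{i-1}\big)+(0,\gamma_i)\Big)_{1\le i\le N}\ :\ u_1,\dots,u_N\in\Omega,\ \gamma_i\ge0\Big\}, \tag{3}$$

where $u_0=\phi^2(s-\tau^2)$. We call (3) a *Guinn set of order $N$*. The relevant order is about $T/\tau^2$, so every order occurs as the delay tends to zero.

The paper [6] proposes a Filippov-type lemma for delayed problems. In [1] it is observed that the proof of this lemma does not work under the usual convexity assumption, and that convexity of (3) for every $N$ is the natural substitute, although a very strong one. The works [7, 8] obtain existence by passing to relaxed controls. For additive problems, this approach gives ordinary solutions when the present and delayed contributions jointly range over a convex set.

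To our knowledge, it was not known whether convexity of (3) up to some fixed order is enough, or whether convexity at all orders can be checked.

### 1.3. The Order of a Control System

These questions already arise for systems that depend on neither time nor state,

$$\dot x(t)=f_1(u(t))+f_2(u(t-\tau)), \tag{4}$$

with $f_1,f_2$ continuous. Whenever there is no state delay, we write $\tau$ for $\tau^2$. System (4) is described by the compact set

$$K=\{(f_1(u),f_2(u)):u\in\Omega\}\subset\mathbb R^n\times\mathbb R^n .$$

We write $w=(a,b)$ for points of $\mathbb R^n\times\mathbb R^n$, and $\pi_1,\pi_2$ for the two projections. Define

$$L_N(w_1,\dots,w_N)=(a_1,\ a_2+b_1,\ \dots,\ a_N+b_{N-1}),\qquad G_N(K)=L_N(K^N).$$

Up to a translation, $G_N(K)$ is the set (3) without its cost coordinates. The *order* $\nu(K)$ is the least $N$ for which $G_N(K)$ is not convex, and $\nu(K)=\infty$ if there is none. Since $G_{N-1}(K)$ is a projection of $G_N(K)$, the set $G_N(K)$ is convex exactly when $N<\nu(K)$.

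### 1.4. Contribution and Organization

Our main result is that convexity of the Guinn sets up to a fixed order cannot replace the existence hypothesis of [1]. We also prove that the condition $\nu(K)=\infty$ is undecidable for semialgebraic data, and we find the largest finite order of a union of $q$ convex sets.

Three ingredients are borrowed. The link between convexity and existence (Proposition 2.2) is the classical argument applied to Guinn's reduction. The coding of Post's correspondence problem [9] by digit maps goes back to [10], and is common in control theory (see [11]). The passage to a face of low dimension in Appendix B is the argument of [12].

Section 2 contains the assumptions and the statements. Section 3 builds the two examples behind the negative results, and Section 4 concludes. The remaining proofs are in the appendices.

## 2. Existence and Nonexistence for $(\mathbf{OCP})_\tau$

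### 2.1. Main Results

We recall the assumptions made in [1] for control delays, in the case of a fixed final time.

**General assumptions:**

- $(A_1)$ $\Omega$ is compact and convex, and $M$ is compact.
- $(A_2)$ $(\mathbf{OCP})_0$ has exactly one solution.
- $(A_3)$ The Pontryagin lift $(p(\cdot),p^0)$ of this solution is unique up to scaling, and $p^0\ne0$.
- $(A_4)$ Admissible trajectories are bounded, uniformly in $\tau$.

**Assumptions for control delays:**

- $(C_1)$ For each $\tau$, optimal controls take their values at extreme points of $\Omega$, and are continuous at $T$ and at $T$ minus the delays.
- $(C_2)$ $\tilde f$ is locally Lipschitz in $(u,v)$.
- $(C_3)$ For all $(t,x,y)$, the following sets are convex:
$$\{\tilde f(t,x,y,u,v)+(0,\gamma):u,v\in\Omega,\ \gamma\ge0\},\qquad \{\tilde f(t,x,y,u,u)+(0,\gamma):u\in\Omega,\ \gamma\ge0\}.$$

**Theorem 2.1.** *Let $N\ge2$, $T=1$ and $0<\Delta<1/N$. There is a problem $(\mathbf{OCP})_\tau$ in $\mathbb R^3$, with autonomous linear dynamics and a cost of class $C^\infty$, such that:*

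1. *every control steers the system to $M$, and $(A_1)$–$(A_4)$ and $(C_1)$–$(C_3)$ hold;*
2. *all Guinn sets of order at most $N$ are convex;*
3. *$(\mathbf{OCP})_\tau$ has no solution when $0<\tau^2\le\Delta$.*

We now turn to conditions on the dynamics alone. Say that a system has the *existence property* for a given delay if $\int_0^T\ell(t,x(t))\,dt$ has a minimizer for every continuous $\ell$ and every closed target reachable at time $T$.

**Proposition 2.2.** *For $\tau>0$, system (4) has the existence property if and only if $T\le(\nu(K)-1)\tau$.*

Thus the existence property holds for all small delays exactly when $\nu(K)=\infty$. The next theorem says how many orders must be inspected to know this.

**Theorem 2.3.** *Let $K\subset\mathbb R^n\times\mathbb R^n$ be nonempty and compact.*

1. *If $K$ is a union of at most $q$ compact convex sets, $q\ge2$, then either $\nu(K)=\infty$ or*
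$$\nu(K)\le\lfloor q/2\rfloor+2 .$$
*For every $q\ge2$, equality holds for some union of at most $q$ polytopes, with $n=2\lfloor q/2\rfloor$.*
2. *If $n=1$, then either $\nu(K)=\infty$ or $\nu(K)\le3$. For $n=2$, every integer $\nu\ge3$ is the order of some semialgebraic $K$.*
3. *Suppose that, for some extreme point $b^*$ of $\operatorname{co}\pi_2K$, there is only one $a^*$ with $(a^*,b^*)\in K$. Then either $K$ is convex or $\nu(K)\le3$.*

Part 1 covers piecewise affine maps $f_1,f_2$ with $q$ cells, and systems that switch between $q$ affine modes with convex control sets. Part 3 has a consequence for general nonlinear systems. If the delayed control acts injectively, the affine structure used in [1, 2] is necessary at the initial point, up to a change of control variable.

**Corollary 2.4.** *In (2), let $f_1,f_2$ be continuous, bounded and Lipschitz in $(x,y)$. Set $x_0=\phi^1(0)$ and $F_i(u)=f_i(0,x_0,x_0,u)$. Suppose that (2) has the existence property along a sequence of delays tending to $0$, with $\tau^2>0$. Then $(F_1,F_2)(\Omega)$ has infinite order. If moreover $F_2$ is injective, then $F_2(\Omega)$ is convex and $F_1$ is an affine function of $F_2$.*

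### 2.2. The Related Decision Problem

For a semialgebraic set $K$ defined over $\mathbb Q$ and a given $N$, the convexity of $G_N(K)$ is a first-order statement about the reals, hence decidable [13]. By Theorem 2.3, the condition $\nu(K)=\infty$ is therefore decidable for finite unions of rational polytopes. This does not extend to semialgebraic sets.

Consider controls $u=(a,b,\omega)\in\Omega\subset\mathbb R^{10}\times\mathbb R^{10}\times\mathbb R^{20}$, zero histories, a free final state, and the problem

$$\min\int_0^1\Big[\ell(t,x(t))+\big(1-\langle\omega(t),(a(t),b(t))\rangle\big)^2\Big]dt,\qquad \dot x(t)=a(t)+b(t-\tau). \tag{5}$$

**Theorem 2.5.** *No algorithm decides either of the following questions.*

1. *Given a compact semialgebraic set $K\subset\mathbb R^{10}\times\mathbb R^{10}$ defined over $\mathbb Q$, is $\nu(K)=\infty$?*
2. *Given a compact convex semialgebraic set $\Omega\ni0$ defined over $\mathbb Q$, for which (5) satisfies $(C_3)$, is there $\tau_0>0$ such that (5) has a solution for every $\tau\in(0,\tau_0)$ and every continuous $\ell$?*

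In particular, no computable function of the description of $K$ bounds the finite values of $\nu(K)$.

**Remark 2.6.** In Theorem 2.1, one cost serves for all delays, and all the listed assumptions hold. Theorem 2.5 concerns all state costs at once. The cost without a minimizer may then depend on $\tau$, and we make no claim about $(A_2)$, $(A_3)$ or $(C_1)$.

## 3. Examples

Both examples are obtained by removing a hole from a convex set. The hole is visible in $G_N$ only if some sequence of $N$ velocities confines $w_1$ to it. We arrange that each additional velocity improves the confinement by a controlled amount.

### 3.1. Preliminaries

Let $C=\operatorname{co}K$, so that $G_N(C)=\operatorname{co}G_N(K)$. A *word* of length $N$ is an element $c=(c_1,\dots,c_N)$ of $G_N(C)$. A *witness* of $c$ is a sequence $(w_1,\dots,w_N)\in C^N$ mapped to $c$ by $L_N$. The word is *blocking* if none of its witnesses has $w_1\in K$.

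**Lemma 3.1.** *The order $\nu(K)$ is the least length of a blocking word.*

*Proof.* A blocking word of length $N$ lies in $G_N(C)\setminus G_N(K)$, so $\nu(K)\le N$.

Conversely, let $N=\nu(K)<\infty$ and $c\in G_N(C)\setminus G_N(K)$. Suppose that a witness of $c$ has $w_1\in K$. Then $N\ge2$ and $G_{N-1}(C)=G_{N-1}(K)$. So we can replace $(w_2,\dots,w_N)$ by an element of $K^{N-1}$ with the same image under $L_{N-1}$. This gives $c\in G_N(K)$, a contradiction. ∎

For a word $c$ of length $L\ge2$, define nonempty compact convex sets backwards by

$$W_L=\pi_1C,\qquad W_k=\{a:(a,b)\in C\text{ for some }b\in c_{k+1}-W_{k+1}\}. \tag{6}$$

The first terms of the witnesses of $c$ are exactly the points $(c_1,b)\in C$ with $b\in c_2-W_2$.

We now introduce the building block. For $\beta\ge2.7$ and $0\le\kappa\le0.1$, let $D(\beta,\kappa)$ be the set of $(a,b)\in\mathbb C^2$ such that $|a|\le4$, $|b|\le8$ and

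$$\operatorname{Re}(ae^{-i\theta})\le\beta+\kappa\operatorname{Re}(be^{-2i\theta})\qquad\text{for all }\theta\in\mathbb R. \tag{7}$$

This set is compact, convex and semialgebraic, and it is invariant under $(a,b)\mapsto(e^{i\theta}a,e^{2i\theta}b)$. It contains $\{|a|\le1.9,\ |b|\le8\}$. Condition (7) is redundant when $\beta\ge4.8$.

Write $\operatorname{rad}V$ for the least radius of a closed disc containing $V\subset\mathbb C$.

**Lemma 3.2.**

1. *For $|b|\le8$, the set $\{a:(a,b)\in D(\beta,\kappa)\}$ is symmetric about $0$, and the largest modulus of its points is $\min\{4,\beta+\kappa|b|\}$.*
2. *Let $V\subset\mathbb C$ be compact and convex, with $\operatorname{rad}V\ge r$, where $r\le8$. If the set $W=\{a:(a,b)\in D(\beta,\kappa)\text{ for some }b\in V\}$ is nonempty, then $\operatorname{rad}W\ge\min\{4,\beta+\kappa r\}$.*

*Proof.* Replacing $\theta$ by $\theta+\pi$ gives the symmetry. Taking $\theta=\arg a$ gives $|a|\le\beta+\kappa|b|$. To see that the stated value is attained, rotate so that $b\ge0$. Then

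$$\beta+\kappa b\cos2\theta-(\beta+\kappa b)\cos\theta=(1-\cos\theta)\big(\beta-\kappa b(1+2\cos\theta)\big)\ge0,$$

because $3\kappa b\le2.4$. Hence $a=\pm(\beta+\kappa b)$, and the segment between these points, satisfy (7). This proves part 1.

In part 2, $V$ has a point of modulus at least $r$ and a point of modulus at most $8$. By convexity it has a point $b$ with $r\le|b|\le8$. By part 1, $W$ contains two opposite points of modulus at least $\min\{4,\beta+\kappa r\}$. ∎

### 3.2. A Planar Example

Identify $\mathbb R^2$ with $\mathbb C$. For $0<\rho\le4$, set

$$C=D(2.7,\,0.1),\qquad O=\{|a|<1,\ |b|<\rho\},\qquad K_\rho=C\setminus O .$$

The closure of $O$ lies in $C$, so $\operatorname{co}K_\rho=C$. Let $r_k=3+5\cdot10^{-k}$, so that $r_1=3.5$ and $r_{k+1}=2.7+0.1\,r_k$.

**Proposition 3.3.** *No word of length $1$ is blocking. A blocking word of length $L\ge2$ exists if and only if $r_{L-1}<\rho$, and in that case the zero word is blocking. In particular, $\nu(K_\rho)=N+1$ when $\rho=r_{N-1}$ and $N\ge2$.*

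*Proof.* The first claim holds because $\pi_1K_\rho=\pi_1C$. This projection is the disc of radius $r_1$. By (6) and Lemma 3.2, every word of length $L$ therefore satisfies $\operatorname{rad}W_2\ge r_{L-1}$.

Suppose that $c$ is blocking. Then $|c_1|<1$, and the convex set $c_2-W_2$ meets the disc $\{|b|<\rho\}$. It cannot meet the boundary circle, since that would give a witness starting in $K_\rho$. So it lies in the open disc, and $r_{L-1}<\rho$.

For the zero word, Lemma 3.2 gives $W_2\subset\{|a|\le r_{L-1}\}$ by induction. This word is therefore blocking when $r_{L-1}<\rho$. ∎

For $\rho=3$, we obtain a nonconvex set of infinite order. Convexity of $K$ is thus not necessary for existence in general.

### 3.3. An Example Encoding Post's Correspondence Problem

Let $(g_j,h_j)$, $0\le j\le J$, with $J\ge1$, be pairs of nonempty strings over $\{1,2\}$. A *solution* is a sequence $j_1,\dots,j_l\in\{1,\dots,J\}$, with $l\ge0$, such that

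$$g_0g_{j_1}\cdots g_{j_l}=h_0h_{j_1}\cdots h_{j_l}.$$

It is undecidable whether a solution exists. Indeed, Post's problem [9], in which the first pair is not prescribed, reduces to this one by trying each pair first. We prefix $g_0$ and $h_0$ with the digit $3$, which does not change the solutions.

**Coding by radii.** For a digit $d$, put $S_d(\xi)=(d+\xi)/10$, and extend this to strings by $S_{gh}=S_h\circ S_g$. The intervals $S_g((0,1))$ and $S_h((0,1))$ meet exactly when one of $g,h$ is a suffix of the other. For two strings in which the digit $3$ occurs first and nowhere else, this means $g=h$.

Define maps $\varphi_j$ of $[3,4]^4$ into itself. The map $\varphi_0$ is constant:

$$\varphi_0\equiv\big(3+S_{g_0}(0),\ 4-S_{h_0}(1),\ 3+S_{h_0}(0),\ 4-S_{g_0}(1)\big).$$

For $j\ge1$, set

$$\varphi_j(3+\xi_1,\,4-\xi_2,\,3+\xi_3,\,4-\xi_4)=\big(3+S_{g_j}(\xi_1),\ 4-S_{h_j}(\xi_2),\ 3+S_{h_j}(\xi_3),\ 4-S_{g_j}(\xi_4)\big).$$

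The $i$-th component of $\varphi_j(r)$ has the form $\beta_{ji}+\kappa_{ji}r^i$, with $0\le\kappa_{ji}\le0.1$ and $\beta_{ji}\ge3-3\kappa_{ji}\ge2.7$.

Call $r$ *accepting* if $r^1+r^2<7$ and $r^3+r^4<7$.

**Lemma 3.4.** *Some finite composition of the maps $\varphi_j$ sends $(4,4,4,4)$ to an accepting vector if and only if a solution exists.*

*Proof.* If $\varphi_0$ is not used, the image is $(3+S_g(1),\,4-S_h(0),\,3+S_h(1),\,4-S_g(0))$ for some strings $g,h$. Its coordinates sum to more than $14$, so it is not accepting.

Otherwise, let $j_1,\dots,j_l$ be the indices applied after the last use of $\varphi_0$. Put $g=g_0g_{j_1}\cdots g_{j_l}$ and $h=h_0h_{j_1}\cdots h_{j_l}$. The image is

$$\big(3+S_g(0),\ 4-S_h(1),\ 3+S_h(0),\ 4-S_g(1)\big).$$

It is accepting exactly when $S_g(0)<S_h(1)$ and $S_h(0)<S_g(1)$. This says that the two open intervals meet, that is, $g=h$. ∎

**The control set.** Let $Z\subset\mathbb R^2$ be the convex hull of the points $z_j=(j,j^2)$, $0\le j\le J$. Let $\lambda_j$ be the affine function $\lambda_j(\xi,\xi')=\xi'-2j\xi+j^2$, so that $\lambda_j(z_k)=(j-k)^2$. On $Z$ we have $\lambda_j\ge0$, and $\lambda_j+\lambda_k\ge1$ for $j\ne k$.

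Identify $\mathbb R^{10}$ with $\mathbb C^4\times\mathbb R^2$. Let $C$ be the set of pairs $\big((\alpha,0),(\zeta,z)\big)$ such that

$$z\in Z,\qquad(\alpha^i,\zeta^i)\in D\big(\beta_{ji}+5\lambda_j(z),\ \kappa_{ji}\big)\quad\text{for all }i,j .$$

For each $\theta$, the inequalities (7) are affine in $(\alpha,\zeta,z)$. So $C$ is compact and convex. Set

$$H=\{\zeta:|\zeta^1|+|\zeta^2|<7,\ |\zeta^3|+|\zeta^4|<7\}.$$

Let $O\subset\mathbb R^{20}$ be the open convex set defined by $|\alpha|<1$ and $\zeta\in H$, the other coordinates being free. Put $K=C\setminus O$.

Every pair $\big((\alpha,0),(\zeta,z)\big)$ with $|\alpha|\le1$, $\zeta\in\overline H$ and $z\in Z$ lies in $C$. Hence $\operatorname{co}K=C$ and $\pi_1K=\pi_1C$.

**Proposition 3.5.** *The order $\nu(K)$ is finite if and only if a solution exists.*

*Proof.* Given $z\in Z$, let $j=j(z)$ minimize $\lambda_j(z)$. Every other index $k$ has $\lambda_k(z)\ge1/2$, so its inequalities (7) are redundant. The section of $C$ at $z$ is thus the product of the four sets $D(\beta_{ji}+5\lambda_j(z),\kappa_{ji})$. At $z=(z_0+z_1)/2$, all the inequalities (7) are redundant. So $\pi_1C$ is the product of four discs of radius $4$ with $\{0\}$.

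No word of length $1$ is blocking. Let $c$ be a word of length $L\ge2$. In (6), the $z$-part of $b$ must equal the $z$-part of $c_{k+1}$. Let $j_k$ be the corresponding index $j(z)$. By backward induction and Lemma 3.2, each $W_k$ is a product of four planar convex sets with $\{0\}$, and the radii of the factors of $W_2$ are at least the coordinates of

$$r=\varphi_{j_2}\circ\cdots\circ\varphi_{j_{L-1}}(4,4,4,4).$$

Suppose that $c$ is blocking. Then $|c_1|<1$, and the $\zeta$-part of $c_2-W_2$ meets $H$ but not $\partial H$. Being convex, it lies in $H$. Being a product, it contains a point with $|\zeta^i|\ge r^i$ for all four $i$. Hence $r$ is accepting.

Conversely, suppose that such a composition gives an accepting vector $r$. Take a word whose $\mathbb C^4$-parts vanish and in which $c_{k+1}$ has $z$-part $z_{j_k}$ for $2\le k\le L-1$. By Lemma 3.2, every witness satisfies $\alpha=0$ and $|\zeta^i|\le r^i$ at its first term. So this word is blocking.

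Lemmas 3.1 and 3.4 complete the proof. ∎

## 4. Conclusions

The existence hypothesis in [1] does not follow from the other assumptions, even when the Guinn sets are convex up to any prescribed order. A continuation on the control delay may then start from a unique normal solution and find no optimal solution at any small positive delay.

For systems of the form (4), the number of orders to be checked depends on the geometry of $K$. Three suffice for a scalar state or an injective delayed term, and $\lfloor q/2\rfloor+2$ is the exact number for $q$ convex modes. For semialgebraic sets there is no uniform bound in dimension two, and no computable bound in dimension ten. We do not know the least dimension in which the question is undecidable.

## Appendix A. Proofs of the Existence and Nonexistence Statements

### A.1. Proof of Proposition 2.2

The trajectories of (4) are uniformly Lipschitz. If they form a closed subset of $C^0([0,T])$, this subset is compact and the existence property follows. If some uniform limit $\bar x$ of trajectories is not a trajectory, take $\ell=|x-\bar x(t)|^2$ and let $M$ be a large ball. The infimum is then $0$ and is not attained. So the existence property is equivalent to closedness.

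Let $N=\lceil T/\tau\rceil$. For $s\in(0,\tau)$, let $N(s)\le N$ be the number of integers $i\ge0$ with $s+i\tau<T$. Given a Lipschitz curve $x$ with $x(0)=\phi^1(0)$, set

$$g(t)=\dot x(t)-\mathbf 1_{[0,\tau)}(t)\,f_2(\phi^2(t-\tau)),\qquad \hat g(s)=\big(g(s+i\tau)\big)_{0\le i<N(s)} .$$

By measurable selection, $x$ is a trajectory if and only if $\hat g(s)\in G_{N(s)}(K)$ for almost every $s$.

If $G_N(K)$ is convex, all these constraints are closed and convex. They pass to weak-star limits of derivatives, so the set of trajectories is closed.

Conversely, assume closedness and let $c',c''\in G_N(K)$. On the interval $(0,T-(N-1)\tau)$ we have $N(s)=N$. Choose trajectories for which $\hat g$ alternates there between $c'$ and $c''$, on equal subintervals of length tending to $0$. A subsequence converges to a trajectory with $\hat g=(c'+c'')/2$ on that interval. The compact set $G_N(K)$ is thus midpoint convex, hence convex.

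Finally, $\lceil T/\tau\rceil<\nu(K)$ is equivalent to $T\le(\nu(K)-1)\tau$. ∎

### A.2. Proof of Corollary 2.4

Let $K=(F_1,F_2)(\Omega)$, and fix $N$ and $c',c''\in G_N(K)$. As above, the set of trajectories is closed for each delay of the sequence. When $N\tau^2\le T$, define $\hat g$ as before, using $F_2$ and keeping only the first $N$ entries.

On $[0,N\tau^2]$, the point $(t,x(t),x(t-\tau^1))$ tends to $(0,x_0,x_0)$ as $\tau\to0$, uniformly over trajectories. So there is $\varepsilon(\tau)\to0$ such that $\hat g(s)$ is within $\varepsilon(\tau)$ of the image under $L_N$ of the points $(F_1,F_2)(u(s+i\tau^2))$, $0\le i<N$.

Let this image alternate between $c'$ and $c''$ and pass to the limit. We obtain a trajectory whose $\hat g$ is almost everywhere within $\varepsilon(\tau)$ both of $(c'+c'')/2$ and of $G_N(K)$. Letting $\tau\to0$ shows that $G_N(K)$ is convex.

If $F_2$ is injective, part 3 of Theorem 2.3 applies, so $K$ is convex. It is the graph of $F_1\circ F_2^{-1}$ over $F_2(\Omega)$, and a map with a convex graph is affine. ∎

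### A.3. Replacing a Hole by a Cost

In both examples of Section 3, we have

$$\pi_1K=\pi_1C,\qquad\{a+b:(a,b)\in K\}=\{a+b:(a,b)\in C\}. \tag{8}$$

For the second identity, take $(a,b)\in C\cap O$ and let $e$ be the first coordinate vector. The line $(a+se,b-se)$ first leaves $O$ at a point of $K$.

Suppose now that $\Omega$ is compact and convex, and is mapped linearly onto $C$ by $u\mapsto(a,b)$. Let $\psi\ge0$ be continuous on $\Omega$, with zero set mapped onto $K$. Consider

$$\dot x(t)=a(t)+b(t-\tau),\qquad f^0=\ell(t,x)+\psi(u). \tag{9}$$

By (8), every velocity in either set of $(C_3)$ can be obtained with $\psi=0$. Each of these sets is therefore the product of a convex set with a half-line, and $(C_3)$ holds.

Likewise, for $k<\nu(K)$, the Guinn sets of order $k$ are translates of $G_k(C)\times[0,\infty)^k$, and so they are convex.

### A.4. Proof of Theorem 2.1

Take $C$ and $K=K_\rho$ from Section 3.2, with $\rho=r_{N-1}$.

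**Two exposed points.** The point $w^+=(3.5,8)$ is the unique maximizer of $\operatorname{Re}(a+b)$ on $C$, since $|a|\le3.5$ and $|b|\le8$.

The point $w^-=(-1.9,-8)$ is the unique minimizer. Indeed, (7) at $\theta=\pi$ gives

$$\operatorname{Re}(a+b)\ge-2.7+0.9\operatorname{Re}b\ge-9.9 .$$

Equality forces $b=-8$ and $\operatorname{Re}a=-1.9$. Then (7) is tight at $\theta=\pi$, and differentiating there gives $\operatorname{Im}a=0$.

Both points lie in $K$. Let $w^*(t)=w^+$ for $t<1/2$, and $w^*(t)=w^-$ for $t\ge1/2$.

**The problem.** Let $P=\{(\mu,\sigma):\mu^2\le\sigma\le1\}$ and $\Omega=C\times P$. The state $(x,\eta)\in\mathbb C\times\mathbb R$ obeys

$$\dot x(t)=a(t)+b(t-\tau),\qquad\dot\eta(t)=\mu(t-\tau),$$

with histories $\phi^1=0$ and $\phi^2=(0,0,1,1)$. The target is the closed ball of radius $20$, which contains every final state.

For $h\in[0,1]$, let $X(\cdot,h)$ solve the first equation with delay $h$, zero history, and the control equal to $0$ for $t<(N+1)h$ and to $w^*(t)$ afterwards. The map $X$ is continuous on $[0,1]^2$.

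Every closed set is the zero set of a nonnegative smooth function. Choose such functions $\psi$ for $K$ and $\ell$ for the graph $\{(t,X(t,h),h):t,h\in[0,1]\}$. The running cost is

$$f^0=\ell(t,x,\eta)+\psi(a,b)+\sigma\ \ge0 .$$

Assumptions $(A_1)$, $(A_4)$ and $(C_2)$ are clear. The sets in $(C_3)$ and the Guinn sets are Minkowski sums of the corresponding sets for (9) and of affine images of powers of $P$. Since $\nu(K)=N+1$, Section A.3 gives $(C_3)$ and part 2 of the theorem.

**Controls of zero cost.** Zero cost requires $\sigma=\mu=0$ almost everywhere on $[0,1]$, and hence $\eta(t)=\min\{t,\tau\}$. For $t\le\tau$ we have $X(t,t)=0=X(t,\tau)$. So a control has zero cost exactly when

$$\mu=\sigma=0\ \text{a.e.},\qquad(a,b)\in K\ \text{a.e.},\qquad x=X(\cdot,\tau). \tag{10}$$

**The case $\tau=0$.** Condition (10) holds for exactly one control, namely $(w^*,0,0)$. This proves $(A_2)$. This control takes its values at extreme points of $\Omega$ and is constant on $(1/2,1]$.

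Let $(p_x,p_\eta,p^0)$ be a lift. The gradient of $\ell\ge0$ vanishes on its zero set, so $p_x$ and $p_\eta$ are constant. The maximality condition gives $p_\eta\mu+p^0\mu^2\le0$ for $|\mu|\le1$, whence $p_\eta=0$.

By maximality and (8), the linear form $\langle p_x,\cdot\rangle$ attains its maximum over $\{a+b:(a,b)\in C\}$ both at $11.5$ and at $-9.9$. It then attains it at the interior point $0$, so $p_x=0$. Thus $(0,0,-1)$, which is a lift, is the only one up to scaling. This proves $(A_3)$.

**The case $0<\tau<1/N$.** Take $\mu=\sigma=0$. In the control that defines $X(\cdot,\tau)$, replace the value $0$ by a fast alternation of the points $(1,0)$ and $(-1,0)$ of $K$. The trajectories converge uniformly to $X(\cdot,\tau)$, so the infimum of the cost is $0$.

A minimizer would satisfy (10), and hence $\dot x=0$ on $[0,\min\{1,(N+1)\tau\}]$. For almost every $s\in(0,\min\{\tau,1-N\tau\})$, the values of $(a,b)$ at $s,s+\tau,\dots,s+N\tau$ would form a witness in $K^{N+1}$ of the zero word. This contradicts Proposition 3.3.

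Part 3 follows. So does $(C_1)$, since the only optimal control is the one found for $\tau^2=0$. ∎

### A.5. Proof of Theorem 2.5

The sets $C$, $O$ and $K$ of Section 3.3 are defined by first-order formulas with rational coefficients, computable from the strings. Quantifier elimination [13] turns these into polynomial inequalities. Part 1 then follows from Proposition 3.5.

For part 2, let

$$O^\circ=\{\omega:\langle\omega,w\rangle\le1\text{ for all }w\in O\},\qquad \Omega=C\times O^\circ .$$

Since $O$ is a convex open neighborhood of $0$, the set $\Omega$ is compact and convex. It contains $0$. By separation, $w\notin O$ if and only if $\langle\omega,w\rangle=1$ for some $\omega\in O^\circ$. So (5) has the form (9) and satisfies $(C_3)$.

If $\nu(K)=\infty$, then $C$ and $K$ generate the same trajectories for every $\tau>0$, by Section A.1. These trajectories form a compact set, and each can be realized with zero control cost. Hence (5) has a solution for every $\tau>0$ and every continuous $\ell$.

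If $\nu(K)<\infty$ and $(\nu(K)-1)\tau<1$, some limit $\bar x$ of trajectories generated by $K$ is not generated by $K$. For $\ell=|x-\bar x(t)|^2$, the infimum in (5) is $0$ and is not attained.

The answer to the second question is therefore positive exactly when $\nu(K)=\infty$. ∎

## Appendix B. Proof of Theorem 2.3

### B.1. Preliminaries and Proof of Part 3

Every nonempty face of a compact convex set is the set of maximizers, for the lexicographic order, of a linear map into some $\mathbb R^s$. This follows by passing repeatedly to a proper exposed face that contains it. The lexicographic order is compatible with addition, which gives the following fact.

**(U)** *Let $b^*$ be an extreme point of a compact convex set $B$, and let $A$ be nonempty and compact. There is $\alpha\in A$ such that the conditions $b\in B$, $a\in A$ and $b+a=b^*+\alpha$ force $b=b^*$.*

Indeed, take a linear map whose only lexicographic maximizer on $B$ is $b^*$, and let $\alpha$ maximize the same map on $A$.

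Under the assumption of part 3, $(a^*,b^*)$ is also the only point of $C$ above $b^*$, because $b^*$ is extreme. Apply (U) with $B=\pi_2C$ and $A=\pi_1C$. For $(a,b)\in C$, every witness of the word $(a,\ b+a^*,\ b^*+\alpha)$ has $w_2=(a^*,b^*)$, and hence $w_1=(a,b)$. If $K\ne C$, this gives a blocking word of length $3$. ∎

### B.2. Shortening a Blocking Word

Let $c$ be a blocking word of length $N$, and let $\Gamma$ be the face of $G_N(C)$ that contains $c$ in its relative interior. Write $\Gamma$ as the set of lexicographic maximizers of a linear map $\sum_kQ_kc_k$, and set $Q_{N+1}=0$.

Let $E_k$ be the set of maximizers of $Q_ka+Q_{k+1}b$ on $C$, and let $A_k$ be the set of maximizers of $Q_k$ on $\pi_1C$. A sum is maximal exactly when each of its terms is maximal. Therefore $L_N(E_1\times\dots\times E_N)=\Gamma$, and the following holds for $l\le N$.

**(F)** *If one witness of a word of length $l$ satisfies $w_k\in E_k$ for $k<l$ and $a_l\in A_l$, then all its witnesses do.*

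Let $d_k=\dim\pi_2E_k$. Then

$$d_1+\dots+d_{N-1}\le\dim\Gamma. \tag{11}$$

To see this, choose for each $k<N$ a family of $d_k$ directions of $E_k$ with independent $b$-parts. Their images under $L_N$ vanish after block $k+1$ and are independent in that block. So all these images are independent.

**Lemma B.1.** *If $k\le N-2$ and $d_k\le1$, there is a blocking word of length $k+1+d_k$.*

*Proof.* Fix a witness $(w_i)$ of $c$, with $w_i=(a_i,b_i)$.

*Case $d_k=0$.* Take $\alpha\in A_{k+1}$ and $c'=(c_1,\dots,c_k,\ b_k+\alpha)$. By (F), any witness $w'$ of $c'$ has $w'_k\in E_k$, and so $b'_k=b_k$. Then $(w'_1,\dots,w'_k,w_{k+1},\dots,w_N)$ is a witness of $c$. Hence $w'_1\notin K$.

*Case $d_k=1$.* Let $e$ span the direction of $\pi_2E_k$, and set

$$E=\{(a,b)\in E_{k+1}:a\in a_{k+1}+\mathbb Re\},\qquad I(b)=\{a:(a,b)\in E\}.$$

For $b\in\pi_2E$, the set $I(b)$ is a segment of the line $a_{k+1}+\mathbb Re$, and its length is concave in $b$. Some extreme point $b^*$ of $\pi_2E$ therefore has $I(b^*)$ no longer than $I(b_{k+1})$. Choose $s\in\mathbb R$ such that

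$$a_{k+1}\in I(b^*)+se\subset I(b_{k+1}).$$

Take $\alpha\in A_{k+2}$ as in (U), with $B=\pi_2E$, and set

$$c'=(c_1,\dots,c_k,\ c_{k+1}-se,\ b^*+\alpha).$$

This word has a witness made of $w_1,\dots,w_k$, then $(a_{k+1}-se,b^*)$, then a point of $C$ with first component $\alpha$. So (F) applies.

Let $w'$ be any witness of $c'$. By (F), $b'_k\in b_k+\mathbb Re$, and hence $w'_{k+1}\in E$. Also $a'_{k+2}\in A_{k+2}$, so (U) gives $b'_{k+1}=b^*$. Thus $a'_{k+1}+se\in I(b_{k+1})$, and

$$\big(w'_1,\dots,w'_k,\ (a'_{k+1}+se,\,b_{k+1}),\ w_{k+2},\dots,w_N\big)$$

is a witness of $c$. Hence $w'_1\notin K$. ∎

### B.3. The Upper Bounds

Suppose that $3\le N=\nu(K)<\infty$. By Lemmas 3.1 and B.1, every blocking word of length $N$ satisfies

$$d_k\ge2\quad(k\le N-3),\qquad d_{N-2}\ge1. \tag{12}$$

If $n=1$, this forces $N=3$. Together with Proposition 3.3, this proves part 2.

Now let $K=K_1\cup\dots\cup K_q$, with each $K_j$ nonempty, compact and convex. A word is blocking exactly when it avoids the $q$ compact convex sets $L_N(K_j\times C^{N-1})$. Take a blocking word $c^0$. For each $j$, choose an affine function $\chi_j$ that is nonpositive on the $j$-th set and equals $1$ at $c^0$.

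Let $c$ be an extreme point of

$$S=\{c\in G_N(C):\chi_1(c)=\dots=\chi_q(c)\}$$

at which $\chi_1$ is maximal. Then $\chi_j(c)\ge1$ for all $j$, so $c$ is blocking. Its face $\Gamma$ has dimension at most $q-1$, for otherwise the $q-1$ equations defining $S$ would leave a segment of $S$ centered at $c$.

By (11) and (12), $2N-5\le q-1$. That is, $N\le\lfloor q/2\rfloor+2$. ∎

### B.4. Sharpness

It suffices to treat $q=2r$, with $r\ge1$. In this section $|\cdot|$ is the maximum norm, and inequalities between vectors are coordinatewise.

**Linear data.** Choose a basis of the hyperplane $\{v\in\mathbb R^q:\sum_iv_i=0\}$. Arrange its $2r-1$ vectors as the columns of matrices $T_1,\dots,T_r$, where $T_r$ has one column and the others have two. For a generic basis, no row of any $T_k$ vanishes, and the rows of $T_k$ are pairwise linearly independent for $k<r$.

Let $h_k>0$ be the vector of Euclidean norms of the rows of $T_k$. There is $\varepsilon>0$ with the following two properties.

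- **(a)** For all $y_1,\dots,y_r$, some coordinate of $\sum_kT_ky_k$ is at least $\varepsilon\max_k|y_k|$.
- **(b)** For $k<r$ and $|e|\le\varepsilon$, each inequality defining the polygon $\{y:T_ky\le h_k+e\}$ is an equality at some point of the polygon.

Property (a) holds because a nonzero vector with zero sum has a positive coordinate. For (b), when $e=0$ the Euclidean unit vector along a row makes that inequality tight and all the others strict. Rescaling this vector handles small $e$.

Set $\delta_r=1$. For $k=r,r-1,\dots,1$ in turn, define

$$R_k=\varepsilon^{-1}\Big|\sum_{j=k}^r\delta_jh_j\Big|,$$

and, if $k>1$, choose $\delta_{k-1}$ so large that $|T_ky|\le\varepsilon\delta_{k-1}$ whenever $|y|\le R_k$.

**The set $K$.** Write vectors of $\mathbb R^{2r}$ as $a=(a^1,\dots,a^{r+1})$, with $r-1$ planar blocks followed by two scalar blocks. Let $C$ be the polytope defined by

$$|b^k|\le R_k\quad(k\le r),\qquad -T_ka^k\le\delta_kh_k+T_{k+1}b^{k+1}\quad(k<r),$$

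$$0\le b^{r+1}\le1,\qquad|a^r|\le R_r\,b^{r+1},\qquad a^{r+1}=0 .$$

Let $K$ be obtained from $C$ by removing the points where

$$T_1b^1<\sum_{k=1}^r\delta_kh_k. \tag{13}$$

Then $K$ is a union of at most $q$ polytopes. By (a), (13) fails when $|b^1|=R_1$. Since $b^1$ occurs in no constraint of $C$ other than $|b^1|\le R_1$, we have $\operatorname{co}K=C$.

The conditions on a witness split into independent chains. The chain containing $b_1^1$ is

$$b_1^1,\ a_2^1,\ b_2^2,\ a_3^2,\ \dots,\ b_r^r,\ a_{r+1}^r,\ b_{r+1}^{r+1},\ a_{r+2}^{r+1}.$$

**The zero word of length $r+2$ is blocking.** Any witness has $b^{r+1}_{r+1}=0$, and hence $b_r^r=0$. For $k<r$, it satisfies $T_kb_k^k\le\delta_kh_k+T_{k+1}b_{k+1}^{k+1}$. Adding these inequalities gives $T_1b_1^1\le\sum_{k<r}\delta_kh_k$, which implies (13).

**No word $c$ of length $r+1$ is blocking.** Put $y_k=c_{k+1}^k$. Let $V_k$ be the nonempty convex set of values of $b_k^k$ allowed by the part of the chain from $b_k^k$ onward. Then $V_k=U_k\cap\{|y|\le R_k\}$, where

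$$U_r=y_r+[-R_r,R_r],\qquad U_k=y_k+\{y:T_ky\le\delta_kh_k+T_{k+1}b\text{ for some }b\in V_{k+1}\}\quad(k<r).$$

The set $V_r$ contains an endpoint of $[-R_r,R_r]$. Let $k$ be the least index such that $V_k$ contains a point $b^*$ with $|b^*|=R_k$.

For $j<k$, the convex set $U_j$ meets the cube $\{|y|\le R_j\}$ but not its boundary, so $V_j=U_j$. Let $s_j$ be the coordinatewise maximum of $T_j$ over $V_j$. By (b),

$$s_j=T_jy_j+\delta_jh_j+s_{j+1}\quad(j<k),\qquad s_k\ge T_kb^* .$$

If $c$ were blocking, every point of $V_1$ would satisfy (13). We would then have

$$\sum_{j<k}T_jy_j+T_kb^*<\sum_{j=k}^r\delta_jh_j .$$

By (a), some coordinate on the left is at least $\varepsilon R_k$. Every coordinate on the right is at most $\varepsilon R_k$, a contradiction.

Any extension of a blocking word is blocking, so no shorter word is blocking either. By Lemma 3.1, $\nu(K)=r+2$. ∎
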